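# Sum-of-Diameters Clustering Without a Dominant Cluster

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sum-of-diameters clustering is hard to approximate below factor 2 and hard to solve below Bilu-Linial stability 2. Both bounds are tight, and both come from an instance in which one cluster carries the entire cost. In this paper, we determine the two thresholds when the cost is shared. If some $k$-clustering has cost $1$ and largest diameter $\theta$, we find one of cost at most $(3+\theta)/2+\epsilon$ in randomized polynomial time. With $2k-1$ clusters, we achieve ratio $3/2+\epsilon$ on every instance. Under the Unique Games Conjecture, both ratios and the factor 2 in the number of clusters are optimal, and further clusters do not help. The stability threshold drops to $1+\theta_m$, where $\theta_m$ is the share of the largest optimal diameter among the $m$ largest, for any fixed $m$.**

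## I. Introduction

In this paper, we ask how much of the difficulty of **minimizing sum-of-diameters (MSD)** is caused by a single cluster. Gao and Reyzin [1] showed that, under **Bilu-Linial stability** [2], MSD is easy at stability 2 and hard below it. Their hard instance is the one Doddi et al. [3] used to rule out approximation below factor 2. Its optimum is one clique together with singletons, so a single **dominant cluster** accounts for the whole "sum". What happens to the two thresholds when no cluster dominates?

We show that both fall, and we find their exact values. Suppose some $k$-clustering has cost at most $1$ and diameters at most $\theta$. Up to an arbitrarily small $\epsilon$, the best cost that can be guaranteed in randomized polynomial time using $\beta k$ clusters is

$$\frac{3+\theta}{2}\quad\text{if } 1\le\beta<2,\qquad\qquad \frac32\quad\text{if } \beta\ge2 .$$

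Here the lower bounds assume the Unique Games Conjecture. For exact recovery, let $\rho_1\ge\rho_2\ge\cdots$ be the optimal diameters. For each fixed $m$, the stability threshold is $1+\rho_1/(\rho_1+\dots+\rho_m)$ unless $\mathrm{NP}=\mathrm{RP}$. For example, two equally wide largest clusters lower it to $3/2$. We defer the recovery algorithm to the Appendix. Our running times are polynomial for fixed parameters, but the exponents are far too large for practical use.

The constant $3/2$ has a short explanation. A cluster of diameter $D$ can be covered by a ball of diameter $2D$, which also absorbs the small clusters nearby. Alternatively, an approximate vertex cover trims the ball to diameter about $D$, at the price of paying twice for those small clusters. On average, the large cluster costs $3D/2$ and the small ones are paid for once, both in cost and in number.

Approximation of MSD began with a logarithmic ratio using $O(k)$ clusters [3], followed by a sequence of constant ratios [4]–[6]. Recently, Grandoni, Gupta and Yadav [7] obtained $2+\epsilon$ through an approximation scheme for sum-of-radii, and Feng et al. [8] obtained exactly $2$. Better guarantees are known when $k$ is small [9], [10]. For general metrics and unrestricted $k$, we know of no earlier polynomial-time ratio below 2, even with $O(k)$ clusters. Under stability, Ravichandran and Reyzin [11] solved sum-of-radii for every constant factor above 1.

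We borrow several tools from these works. Lemma III.1 is a variant of the sampled partitions of [8]. Lemma III.2 is close to the use of certified balls in [7]. Separating clusters by witness points comes from [9], and the vertex cover rounding is Hochbaum's [12]. The Appendix follows the route of [11] from a merge-and-split inequality to bounded treewidth. The main new ingredients are the averaging above, its use to improve an algorithm repeatedly, and the recursive lower bound.

## II. Preliminaries

An instance consists of an $n$-point metric space $(P,d)$ and an integer $k$. A *clustering* of $Y\subseteq P$ is a partition of $Y$, and a *$k$-clustering* has at most $k$ parts. We write $\rho(C)$ for the diameter of $C$ and $\mathrm{dist}(C,C')$ for the least distance between two sets. For a clustering $\mathcal C$ and a price $\lambda\ge0$, put

$$\mathrm{cost}(\mathcal C):=\sum_{C\in\mathcal C}\rho(C),\qquad \rho_{\max}(\mathcal C):=\max_{C\in\mathcal C}\rho(C),\qquad \mathrm{val}_\lambda(\mathcal C):=\mathrm{cost}(\mathcal C)+\lambda|\mathcal C| .$$

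MSD asks for a $k$-clustering of $P$ of least cost. Restricting a clustering to a subset, or turning a cover into a partition, increases neither cost nor size.

Balls $B(x,t)$ are closed and are taken in the set being clustered. To *carve* a ball is to make its unassigned points a new *cell*. A ball or partition *splits* a set if it separates two of its points. To *guess* an object is to try all of polynomially many possibilities, discarding invalid outputs. We allow exact sampling from uniform and exponential distributions.

**Definition II.1** (Stability). *An instance is $\gamma$-stable if one partition $\mathrm{OPT}$ is the unique cheapest partition into exactly $k$ clusters under every symmetric $d'$ with $d\le d'\le\gamma d$. The function $d'$ need not be a metric.*

For a stable instance with $k<n$, let $\rho_1\ge\rho_2\ge\cdots$ be the diameters in $\mathrm{OPT}$, padded with zeros, and put $\theta_m:=\rho_1/(\rho_1+\dots+\rho_m)$.

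**Definition II.2** (LMP algorithm). *An $\alpha$-LMP (Lagrangian multiplier preserving) algorithm takes $Y$ and $\lambda>0$ and, in randomized polynomial time, returns a clustering $\mathcal C$ of $Y$ such that, for every clustering $\mathcal O$ of $Y$,*

$$\mathbb E\,\mathrm{val}_\lambda(\mathcal C)\le\alpha\,\mathrm{cost}(\mathcal O)+\lambda|\mathcal O| .$$

We start from the primal-dual algorithm of Charikar and Panigrahy, whose short proof we recall.

**Lemma II.3** ([4]). *There is a deterministic 6-LMP algorithm.*

*Proof.* Choose maximal weights $y\ge0$ on $Y$ subject to $y(B(x,t))\le t+\lambda/6$ for all balls. Every point then lies in a tight ball. Greedily select disjoint tight balls in order of decreasing radius. Tripling their radii covers $Y$, with value at most $\sum(6t+\lambda)\le6y(Y)$. Each $C\in\mathcal O$ lies in a ball of radius $\rho(C)$, so $6y(C)\le6\rho(C)+\lambda$. □

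## III. Algorithms for MSD Below Factor 2

We first establish two properties of random partitions. We then show how to handle the largest clusters at ratio $3/2$, given an LMP algorithm for the others. Finally, we use this to improve the LMP algorithm itself.

### A. Properties of Random Partitions

**Lemma III.1** (Few splits). *Fix $b\ge1$. Given $Y$ and $r>0$, one can list in randomized polynomial time partitions of $Y$ into cells of diameter at most $r$, with the following property. For any fixed family of disjoint subsets of total diameter at most $br$, with probability at least $1/2$ some listed partition splits at most $32b^2$ of them.*

*Proof.* Let $u=r/4$. Call a set of the family *live* while none of its points is assigned.

*First phase.* Suppose the live sets meeting some $B(x,u)$ have total diameter more than $u/2$. A set $A$ is split by $B(x,t)$ only for $t$ in an interval of length at most $\rho(A)$. Hence some $t\in[u,2u]$ splits at most $4b$ live sets. Carve this ball and repeat. Each round removes live diameter more than $u/2$, so there are at most $8b$ rounds and $32b^2$ splits. The algorithm guesses these balls.

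*Second phase.* For each $x\in Y$ in turn, draw $t$ from the exponential distribution of rate $\mu=(2/u)\ln(2n)$ and carve $B(x,\min\{t,u\})$. We claim that if $\ell$ centers remain and the live sets have total diameter $w$, then none of them is split with probability at least

$$e^{-\mu w}\left(1-\tfrac1{2n}\right)^{\ell}.$$

This is clear for $\ell=0$. For the induction step, let $T\subseteq[0,u]$ be the set of radii at the next center that split no live set. The first phase ensures that its measure satisfies $|T|\ge u/2$. Put $g(t)=|T\cap[0,t]|$. If $t\in T$, every live set split by a smaller radius lies inside the ball, so the live diameter drops by at least $t-g(t)$. The claim follows from

$$\int_T\mu e^{-\mu t}e^{-\mu(w-t+g(t))}\,dt=e^{-\mu w}\left(1-e^{-\mu|T|}\right)\ge e^{-\mu w}\left(1-\tfrac1{2n}\right).$$

Since $w\le4bu$, the second phase succeeds with probability at least $(2n)^{-8b}/2$. We repeat it $\lceil2(2n)^{8b}\rceil$ times for each guess. □

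The next partition needs no guessing, so it can be applied at every scale. Given $\lambda$, call a set $C$ *irreducible* if every clustering $\mathcal C$ of $C$ has $\mathrm{val}_\lambda(\mathcal C)>\rho(C)/6$.

**Lemma III.2** (Halving). *There is an absolute constant $K\ge24$ for which the following holds. Given $Y$ and $\lambda,\Delta>0$, one can sample in polynomial time a partition of $Y$ into cells of diameter at most $\Delta/2$. If $\mathcal O$ is a clustering of $Y$ into irreducible sets with $\mathrm{val}_\lambda(\mathcal O)\le7\Delta$ and $\rho_{\max}(\mathcal O)\le\Delta/24$, then each $C\in\mathcal O$ meets at most $1+K\rho(C)/\Delta$ cells in expectation.*

*Proof.* Let $u=\Delta/24$, and let $\mathcal S_x$ be the output of Lemma II.3 on $B(x,2u)$. Call $x$ *light* if $\mathrm{val}_\lambda(\mathcal S_x)\le u/144$, and *heavy* otherwise.

*Light points.* For light $x$ and $S\in\mathcal S_x$, let $J_S$ be the closed interval of length $\rho(S)+\lambda$ starting at $\mathrm{dist}(\{x\},S)$. It contains $d(x,z)$ for all $z\in S$. Call $t$ *good* if, for every $D>0$, the intervals meeting $[t-D,t+D]$ have total length at most $D/6$.

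Let $f=\sum_S\mathbf 1_{J_S}$. By the Hardy-Littlewood maximal inequality, the points $t$ at which some centered average of $f$ exceeds $1/24$ have measure at most $72\int f\le u/2$. Every other $t$ satisfies $\int_{t-2D}^{t+2D}f\le D/6$ for all $D$. An interval meeting $[t-D,t+D]$ must then lie in $[t-2D,t+2D]$, since otherwise it alone contributes $D$ to this integral. So such a $t$ is good.

Thus a good $t\in[0,u]$ exists. We can find one because the order of the distances from $t$ to the intervals changes only $O(n^2)$ times, and for a fixed order goodness is a system of linear inequalities in $t$. Carve $B(x,t)$.

Suppose this ball splits $C\in\mathcal O$, and let $D=\rho(C)$. Then $C\subseteq B(x,2u)$, and all distances from $x$ to $C$ lie in $[t-D,t+D]$. The restriction of $\mathcal S_x$ to $C$ has value at most $D/6$, contradicting irreducibility. So the balls around light points split no cluster.

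*Heavy points.* Let $N$ be a maximal set of heavy points with pairwise distances greater than $5u$. For $x\in N$, the clusters of $\mathcal O$ meeting $B(x,2u)$ have total value greater than $u/864$, by Lemma II.3. No cluster meets two of these balls, so $|N|\le N_0:=7\cdot24\cdot864$.

Draw $t$ uniformly from $[5u,6u]$ and carve $B(x,t)$ for all $x\in N$. Every point is now assigned, and all cells have diameter at most $12u=\Delta/2$. Each of these balls splits $C$ with probability at most $\rho(C)/u$. The number of cells meeting $C$ is at most one more than the number of balls splitting it, so $K=24N_0$ suffices. □

### B. Trading Diameter for Clusters

**Lemma III.3** (Two clusterings). *Fix $\alpha\in[3/2,6]$ and $\delta\in(0,1/2]$, and suppose an $\alpha$-LMP algorithm exists. Given $Y$ and $W>0$, one can list clusterings of $Y$ in randomized polynomial time so that the following holds. Fix any clustering $\mathcal O$ of $Y$ of cost at most $W$, and put*

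$$V=\frac32\sum_{C\in\mathcal O:\ \rho(C)>\delta W}\rho(C)\;+\;\alpha\sum_{C\in\mathcal O:\ \rho(C)\le\delta W}\rho(C)\;+\;13\delta W .$$

*With probability at least $1-\delta$, the list contains $\mathcal C_1,\mathcal C_2$, possibly equal, such that:*

1) *$|\mathcal C_1|+|\mathcal C_2|\le2|\mathcal O|$;*
2) *$\mathrm{cost}(\mathcal C_1)+\mathrm{cost}(\mathcal C_2)\le2V$;*
3) *each has cost at most $V+\rho_{\max}(\mathcal O)/2$.*

*Proof.* **Step 1: cells.** Put $\delta_0=\delta$ and $\delta_{j+1}=\delta^3\delta_j^2/32$. For some $j<\lceil1/\delta\rceil$, the clusters with diameter in $(\delta_{j+1}W,\delta_jW]$ have total diameter at most $\delta W$. Guess $j$. Call a cluster *large* if its diameter exceeds $\delta_jW$, and *small* otherwise. There are at most $1/\delta_j$ large clusters. Let $\Lambda$ be their total diameter.

Set $r=\delta\delta_jW$ and $b=W/r$, and apply Lemma III.1 to the small clusters, repeating it until the failure probability is at most $\delta/2$. Guess a partition that splits $h\le32b^2$ small clusters. Their total diameter is at most

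$$\delta W+32b^2\delta_{j+1}W=2\delta W .$$

For each such cluster $C$, guess $\rho(C)$ and a point $x\in C$, and open the ball $B(x,\rho(C))$. These $h$ balls cost at most $4\delta W$. Delete their points from the cells and drop empty cells.

**Step 2: regions.** Start with the large clusters as *groups*. While two groups satisfy $\rho(A\cup A')\le\rho(A)+\rho(A')+r$, merge them. The final groups $A_1,\dots,A_q$ have diameters $D_i$ satisfying

$$\sum_iD_i\le\Lambda+\delta W,\qquad qr\le\delta W. \tag{1}$$

Any two groups $A_i,A_l$ have a pair of *witnesses*, one in each, at distance greater than $D_i+D_l+r$. Let $Q_i$ consist of the witnesses in $A_i$ and one point from each large cluster in $A_i$. Let $\tau_i$ be the largest diameter of a large cluster in $A_i$, so $\tau_i\le\min\{D_i,\rho_{\max}(\mathcal O)\}$. Guess all $Q_i,D_i,\tau_i$, and put

$$R_i=\Big\{y\in Y:\ \max_{z\in Q_i}d(y,z)\le D_i,\ \ \min_{z\in Q_i}d(y,z)\le\tau_i\Big\}.$$

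Then $A_i\subseteq R_i$ and $\rho(R_i)\le D_i+\tau_i$. The witnesses give $\mathrm{dist}(R_i,R_l)>r$, so each cell meets at most one region. Let $\mathcal Z_i$ be the set of cells meeting $R_i$, and let $\mathcal Z_0$ contain the remaining cells.

Call a cell $Z$ *free* if it meets no large cluster. Every cell of $\mathcal Z_0$ is free. For a free cell, let $s_Z$ and $k_Z$ be the cost and size of the restriction of $\mathcal O$ to $Z$. Let $s_i$ and $k_i$ be their sums over the free cells of $\mathcal Z_i$. A cluster meeting a free cell is small and unsplit, so

$$\sum_{i=0}^qs_i\le\mathrm{cost}(\mathcal O)-\Lambda,\qquad h+q+\sum_{i=0}^qk_i\le|\mathcal O|. \tag{2}$$

For $i\ge1$, say that $Z,Z'\in\mathcal Z_i$ *conflict* if $\mathrm{dist}(Z,Z')>D_i$. Two non-free cells of $\mathcal Z_i$ both meet $A_i$, so they do not conflict. Hence the free cells form a vertex cover of the conflict graph.

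**Step 3: menus.** For each cell $Z$, run the LMP algorithm $O(n^2\log(n/\delta))$ times for each $\lambda\in\{r/n^2,2r/n^2,\dots,r\}$. The outputs, together with $\{Z\}$, form the *menu* of $Z$. We claim that, with probability at least $1-\delta/2$, every free cell has a distribution on its menu with

$$\text{mean size}\le k_Z,\qquad\text{mean cost}\le\alpha s_Z+2r/n. \tag{3}$$

If $k_Z=1$, use $\{Z\}$. Otherwise, note that $\alpha s_Z+\lambda k_Z\le7nr$ for each grid value. By Markov's inequality, one run has value at most $\alpha s_Z+\lambda k_Z+r/n$ with probability at least $1/(8n^2)$. With the stated probability, some run achieves this for every free cell and grid value.

Rounding $\lambda$ up to the grid shows that, for every $\lambda\in[0,r]$, some menu entry has value at most $\alpha s_Z+\lambda k_Z+2r/n$. For $\lambda>r$, the entry $\{Z\}$ does, since $r+\lambda\le\lambda k_Z$. Linear programming duality now gives (3).

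**Step 4: vertex covers.** For each $i$, guess $k_i$. Introduce a variable $y_{Z,\mathcal C}\ge0$ for each $Z\in\mathcal Z_i$ and each menu entry $\mathcal C$, and write $x_Z=\sum_{\mathcal C}y_{Z,\mathcal C}$. Solve

$$\min\sum y_{Z,\mathcal C}\,\mathrm{cost}(\mathcal C)\quad\text{subject to}\quad\sum y_{Z,\mathcal C}\,|\mathcal C|\le k_i ,$$

with the further constraints $x_Z+x_{Z'}\ge1$ for all conflicts if $i\ge1$, and $x_Z=1$ for all cells if $i=0$. By (3), the optimum is at most $\alpha s_i+2r|\mathcal Z_i|/n$.

For $i\ge1$, let $\mathcal U_i=\{Z\in\mathcal Z_i:x_Z\ge1/2\}$. Dividing by $x_Z$ gives a distribution on the menu of each cell in $\mathcal U_i$, and at most doubles the total cost and size. The cells of $\mathcal Z_i\setminus\mathcal U_i$ have no conflicts, so their union has diameter at most $D_i+2r$. The union of all cells of $\mathcal Z_i$ has diameter at most $D_i+\tau_i+2r$.

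For every $I\subseteq\{1,\dots,q\}$, we list a clustering made of:

- the $h$ balls from Step 1;
- the union of $\mathcal Z_i$ for each $i\in\{1,\dots,q\}\setminus I$;
- the union of $\mathcal Z_i\setminus\mathcal U_i$ for each $i\in I$;
- one menu entry for each remaining cell.

To choose the entries, minimize the total mean cost over distributions on the menus, subject to total mean size at most $k_0+2\sum_{i\in I}k_i$. This program has one equation per cell and one further constraint, so a basic optimum is fractional on at most one cell $Z$. Using $\{Z\}$ there does not increase the size and adds at most $r$ to the cost.

The resulting clustering has size at most $h+q+k_0+2\sum_{i\in I}k_i$ and cost at most

$$M(I):=4\delta W+\sum_{i=1}^q(D_i+\tau_i+2r)+\alpha s_0+5r-\sum_{i\in I}w_i,\qquad w_i:=\tau_i-2\alpha s_i .$$

**Step 5: averaging.** Greedily divide the indices with $w_i>0$ into sets $I_1,I_2$ whose $w$-sums differ by at most $\rho_{\max}(\mathcal O)$. This is possible because each $w_i\le\rho_{\max}(\mathcal O)$. The two sets are disjoint, so (2) gives property 1. By (1), (2) and $\tau_i\le D_i$,

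$$\begin{aligned}\frac{M(I_1)+M(I_2)}2&\le M(\emptyset)-\frac12\sum_{i=1}^qw_i\\&\le\sum_{i=1}^q\Big(D_i+\frac{\tau_i}2\Big)+\alpha\sum_{i=0}^qs_i+11\delta W\\&\le\frac32\Lambda+\alpha\big(\mathrm{cost}(\mathcal O)-\Lambda\big)+13\delta W .\end{aligned}$$

This is at most $V$, because $\alpha\ge3/2$ and every cluster of diameter above $\delta W$ is large. That proves property 2. Property 3 follows from $|M(I_1)-M(I_2)|\le\rho_{\max}(\mathcal O)$. □

### C. Algorithms with Ratio 3/2

Lemma III.3 beats the ratio $\alpha$ whenever some cluster is comparable in diameter to the whole space. When there is no such cluster, Lemma III.2 halves the space at little cost. Algorithm 1 tries both.

**Algorithm 1:** $\mathrm{Improve}(Y,\Delta)$, for a price $\lambda$ and $\Delta\ge\rho(Y)$

> **if** $\lambda\ge\delta\Delta$, **return** a clustering of $Y$ minimizing $\mathrm{val}_\lambda$;
>
> form the list of Lemma III.3 with $W=6\Delta$, and add $\{Y\}$ to it;
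>
> partition $Y$ by Lemma III.2, and add $\bigcup_Z\mathrm{Improve}(Z,\Delta/2)$ to the list, where $Z$ ranges over the cells;
>
> **return** the listed clustering of least $\mathrm{val}_\lambda$.

**Lemma III.4** (Improvement). *For $\epsilon\in(0,1)$, put $\eta=\epsilon/(48K)$ and $\delta=\epsilon\eta/(1024K)$. If an $\alpha$-LMP algorithm exists with $3/2+\epsilon\le\alpha\le6$, then $\mathrm{Improve}(Y,\rho(Y))$ is an $(\alpha-\delta)$-LMP algorithm.*

*Proof.* If $\lambda\ge\delta\Delta$, comparison with $\{Y\}$ shows that a minimizer has at most $1+1/\delta$ clusters. MSD is exactly solvable in time $n^{O(k^2)}$ [9], so the first line takes polynomial time. The recursion depth is logarithmic in $\rho(Y)/\lambda$, and each level has at most $n$ calls. Thus the whole algorithm takes polynomial time.

Define

$$\phi_\Delta(x)=x\left(\alpha-\delta-\min\Big\{\frac{6K(x+\lambda)}\Delta,\ \frac\epsilon4\Big\}\right).$$

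This function is increasing and satisfies $(3/2+\epsilon/2)x\le\phi_\Delta(x)\le(\alpha-\delta)x$. Let $F_\Delta(Y)$ be the minimum of $\sum_C(\phi_\Delta(\rho(C))+\lambda)$ over clusterings of $Y$. It suffices to prove by induction that

$$\mathbb E\,\mathrm{val}_\lambda(\mathrm{Improve}(Y,\Delta))\le F_\Delta(Y).$$

*Base case.* If $\lambda\ge\delta\Delta$, the claim follows from $\phi_\Delta(x)\ge x$.

*Induction step.* Let $\lambda<\delta\Delta$, and let $\mathcal O$ attain $F_\Delta(Y)$. Comparison with $\{Y\}$ gives $\mathrm{val}_\lambda(\mathcal O)\le6\Delta+\lambda$, hence $\mathrm{cost}(\mathcal O)\le6\Delta$. Each $C\in\mathcal O$ is irreducible. Otherwise we could replace it by sets contributing at most $6\cdot\rho(C)/6<\phi_\Delta(\rho(C))+\lambda$.

*Case 1: $\rho_{\max}(\mathcal O)\le\eta\Delta/2$.* Lemma III.2 applies. Bound each $F_{\Delta/2}(Z)$ by restricting $\mathcal O$ to $Z$. By induction, a cluster of diameter $x$ contributes at most

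$$\Big(1+\frac{Kx}\Delta\Big)\big(\phi_{\Delta/2}(x)+\lambda\big)\le\phi_{\Delta/2}(x)+\lambda+\frac{6Kx(x+\lambda)}\Delta=\phi_\Delta(x)+\lambda$$

to the expected value of the recursive solution. The equality holds because $12K(x+\lambda)/\Delta\le12K\eta=\epsilon/4$. Summing over $\mathcal O$ proves the claim.

*Case 2: $\rho_{\max}(\mathcal O)>\eta\Delta/2$.* With probability at least $1-\delta$, properties 1 and 2 of Lemma III.3 supply a clustering of value at most $V+\lambda|\mathcal O|$. Otherwise $\{Y\}$ has value at most $\Delta+\lambda$. It therefore suffices to show that

$$V+\delta\Delta\le\sum_{C\in\mathcal O}\phi_\Delta(\rho(C)).$$

A cluster of diameter $x>6\delta\Delta$ contributes at least $\epsilon x/2$ more to the right side than to $V$. The largest cluster is of this kind, so the gain is at least $\epsilon\eta\Delta/4$. A cluster of diameter $x\le6\delta\Delta$ contributes at most $(1+42K)\delta x$ more to $V$ than to the right side. Together with the additive terms $13\delta W+\delta\Delta$, the loss is at most

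$$6(1+42K)\delta\Delta+79\delta\Delta\le256K\delta\Delta=\epsilon\eta\Delta/4 .$$

So the gain covers the loss. □

**Theorem III.5** (Algorithms for MSD). *For every fixed $\epsilon\in(0,1)$, there is a $(3/2+\epsilon)$-LMP algorithm. Moreover, there are randomized polynomial-time algorithms that, for any instance and any $k$-clustering $\mathcal O$ of it, return with probability at least $1/2$:*

1) *at most $k$ clusters of cost at most $(3/2+\epsilon)\,\mathrm{cost}(\mathcal O)+\rho_{\max}(\mathcal O)/2$;*
2) *at most $2k-1$ clusters of cost at most $(3/2+\epsilon)\,\mathrm{cost}(\mathcal O)$.*

*The algorithms are not given $\mathcal O$.*

*Proof.* Starting from Lemma II.3, a constant number of applications of Lemma III.4 gives the LMP algorithm.

For the other claims we may assume $k<n$, so that $\mathrm{cost}(\mathcal O)>0$. Guess $W\in[\mathrm{cost}(\mathcal O),2\,\mathrm{cost}(\mathcal O)]$ among the numbers $2^\ell d(x,y)$ with $0\le\ell\le\lceil\log_2n\rceil$. Apply Lemma III.3 with $\alpha=3/2+\epsilon/2$ and $\delta=\epsilon/52$, so that $V\le(3/2+\epsilon)\,\mathrm{cost}(\mathcal O)$. Of $\mathcal C_1$ and $\mathcal C_2$, the one with fewer clusters satisfies claim 1, and the cheaper one satisfies claim 2. Return the cheapest listed clustering of the permitted size. □

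The corresponding result for exact recovery is proved in the Appendix. For $m=1$, its condition is the threshold $\gamma\ge2$ of [1].

**Theorem III.6** (Algorithm for stable MSD). *Fix $m\ge1$ and $\gamma\in(1,2]$. A randomized polynomial-time algorithm finds $\mathrm{OPT}$, with probability at least $1/2$, on every $\gamma$-stable instance with $\gamma\ge1+\theta_m$.*

## IV. Matching Lower Bounds for MSD

### A. Non-Approximability with Extra Clusters

In the clique reduction of [3], the singletons form a vertex cover of the complement graph. We replace each vertex by a smaller hard instance. For rational $g\in(1,2)$, let $\mathrm{GapVC}(g)$ be the following problem: given an $N$-vertex graph $G$ and an integer $1\le t\le N$, distinguish a minimum vertex cover of size at most $t$ (yes) from one of size at least $gt$ (no).

**Theorem IV.1** ([13], [14]). *$\mathrm{GapVC}(g)$ is NP-hard for every $g<\sqrt2$. Under the Unique Games Conjecture, it is NP-hard for every $g<2$.*

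A recent preprint [15] announces factor-2 hardness of vertex cover without the conjecture. We use the conjecture only through Theorem IV.1.

**Theorem IV.2.** *Suppose $\mathrm{GapVC}(g)$ is NP-hard. Fix $\epsilon\in(0,1)$, rational $\theta\in(0,1]$, and $\beta\in[1,g)$, and put $c=2-1/g-\epsilon$. It is NP-hard to distinguish instances having a $k$-clustering with cost at most $1$ and diameters at most $\theta$ from each of the following:*

1) *instances where every clustering with at most $n^{1-\epsilon}k$ clusters costs at least $c$;*
2) *instances where every clustering with at most $\beta k$ clusters costs at least $2\theta+(1-\theta)c$.*

As $g\to2$ and $\epsilon\to0$, these bounds tend to $3/2$ and $(3+\theta)/2$, matching Theorem III.5.

*Proof.* Let $M$ be a large integer, chosen below. For a metric space $X$ of diameter at most $L$, define $G[X,L]$ as follows. Take one copy of $X$ for each vertex of $G$, and $M$ further points called *anchors*. Points in different copies are at distance $2L$ if the corresponding vertices are adjacent, and $L$ otherwise. Each anchor is at distance $L$ from every other point. This is a metric, and it has two properties.

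(a) In the yes case, all but at most $t$ copies fit, together with the anchors, in one cluster of diameter $L$.

(b) In the no case, consider a clustering with fewer than $M$ clusters and cost below $2L$. Some cluster contains two anchors, so its diameter is at least $L$. Every other cluster then has diameter below $L$, and so is a single anchor or lies inside one copy. The copies met by the first cluster form an independent set. Hence at least $gt$ copies are covered entirely by clusters lying inside them.

Let $X_0$ consist of $M$ points at mutual distance $1$, and put $a_0=b_0=1$. Define

$$L_j=gtb_j,\qquad X_{j+1}=G[X_j,L_j],\qquad a_{j+1}=L_j+ta_j,\qquad b_{j+1}=2L_j .$$

The construction is valid because $X_j$ has diameter at most $b_j\le L_j$. In the yes case, (a) gives a clustering of $X_j$ with cost at most $a_j$ and size at most $(t+1)^j$. In the no case, every clustering of $X_j$ with fewer than $M$ clusters costs at least $b_j$. Indeed, by (b) and induction, a clustering of $X_{j+1}$ of cost below $2L_j$ would cost at least $L_j+gtb_j=2L_j$.

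The ratios satisfy

$$\frac{a_{j+1}}{b_{j+1}}=\frac12+\frac1{2g}\cdot\frac{a_j}{b_j},$$

so $b_j/a_j$ increases to $2-1/g$. Fix a constant $h$ with $b_h/a_h\ge c$, and put $q=\lceil1/\theta\rceil$. Below, we place separate parts at mutual distance $2$. Both claimed lower bounds are at most $2$, so we may assume that no cluster meets two parts.

1) Take $q$ copies of $X_h$, each scaled so that $a_h=1/q$, and set $k=q(t+1)^h$. Since $n\le qM(N+1)^h$, a polynomially large $M$ gives $n^{1-\epsilon}k<M$. The two cases above now give the claim.

2) Take $q$ copies of $X_h$, each scaled so that $a_h=(1-\theta)/q$, omitting them if $\theta=1$. Add the part $G'[\{x\},\theta]$, where $G'$ is the disjoint union of $p$ copies of $G$. Set $k=1+pt+q(t+1)^h$. Choose $p$ polynomially large so that $\beta k<gpt$, and then choose $M>\beta k$.

In the yes case there is a $k$-clustering of cost at most $1$ with diameters at most $\theta$. In the no case the added part costs at least $2\theta$, since otherwise (b) forces $gpt$ singletons. The other parts cost at least $(1-\theta)c$. □

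### B. Hardness Below the Stability Threshold

We use the following fact from [1, Section IV-B], which rests on [16]. Given a graph promised to have exactly one clique of a given size $J\ge2$, finding that clique is NP-hard under randomized reductions.

**Theorem IV.3.** *Fix $m\ge1$, rational $\theta\in[1/m,1]$, and $1<\gamma<1+\theta$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm solves all $\gamma$-stable instances with $\theta_m=\theta$.*

*Proof.* The case $\theta=1$ is the construction of [1], so let $\theta<1$. Give the $N$ vertices distance $1$ along edges and $2$ otherwise. Add $m-1$ blocks, each consisting of $N+m$ points at mutual distance $(1/\theta-1)/(m-1)\le1$. Put the $m$ parts at mutual distance $m+1$, and set $k=N-J+m$.

The clique, the other vertices as singletons, and the blocks form $k$ clusters of total cost $1/\theta$. We claim that every other $k$-clustering costs at least $1/\theta+1$. This is clear if some cluster meets two parts. Otherwise the blocks use at least $m-1$ clusters. They also cost at least $1/\theta-1$, because each has more than $k$ points. The graph then receives at most $N-J+1$ clusters. Cost $1$ on the graph forces the clustering just described, and any other choice costs at least $2$ there.

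Under any perturbation, the described clustering costs at most $\gamma/\theta<1/\theta+1$. So the instance is $\gamma$-stable, it has $\theta_m=\theta$, and its optimum reveals the clique. □

We leave open whether the guarantees of Theorem III.5 can be achieved in time $f(\epsilon)\,n^{O(1)}$.

## Appendix

Here we prove Theorem III.6. Assume $k<n$, put $\epsilon=\gamma-1$, guess $\rho_1$, and rescale so that $\rho_1=1$. Write $C_i$ for the optimal cluster of diameter $\rho_i$. The hypothesis becomes $\epsilon(\rho_1+\dots+\rho_m)\ge1$.

Property 1 below is the analogue for diameters of the merge-and-split inequality of [11]. Stable sum-of-radii clusters are balls and can be enumerated. Property 3 supplies a substitute for MSD, and it is the only place where the hypothesis on $\theta_m$ is used.

**Lemma A.1** (Properties from stability). *The optimal clusters satisfy the following:*

1) *If $|J|=j+1\ge2$ and $D=\rho(\bigcup_{i\in J}C_i)$, then $D>\sum_{i\in J}\rho_i+\epsilon(\rho_1+\dots+\rho_j)$.*
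2) *Distinct clusters are at distance greater than $\epsilon$.*
3) *Every cluster is an intersection of at most $m$ balls.*

*Proof.*

1) For $i\in J$, multiply all distances inside $C_i$ by $\gamma$. For each $i\le j$ outside $J$ with $\rho_i>0$, multiply the distance of one diametral pair of $C_i$ by $\gamma$. Form a competitor by merging the clusters in $J$ and making one endpoint of each chosen pair a singleton. It has at most $k$ clusters. Refine it to exactly $k$, keeping together two points from different optimal clusters. Stability gives

$$\max\Big\{D,\ \gamma\max_{i\in J}\rho_i\Big\}>\gamma\sum_{i\in J}\rho_i+\epsilon\sum_{i\le j,\ i\notin J}\rho_i .$$

The maximum must therefore equal $D$, and the claim follows.

2) Apply property 1 with $j=1$, and use $\rho(C_i\cup C_l)\le\rho_i+\rho_l+\mathrm{dist}(C_i,C_l)$.

3) For $a\in C_i$, the ball $B(a,\rho_i)$ contains $C_i$. Suppose it meets $m$ other clusters. Their union with $C_i$ has diameter at most $2\rho_i$ plus the sum of their $m$ diameters. Property 1 then gives $\rho_i>\epsilon(\rho_1+\dots+\rho_m)\ge1$, a contradiction.

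So the ball meets at most $m-1$ other clusters $C_l$. For each, property 1 gives $a_l\in C_i$ and $z\in C_l$ with $d(a_l,z)>\rho_i+\rho_l$. The ball $B(a_l,\rho_i)$ contains $C_i$ and misses $C_l$. Intersecting these balls with $B(a,\rho_i)$ yields $C_i$. □

**Lemma A.2** (Linear growth [17]). *Let $c\ge1$. If, for every integer $t\ge1$, every ball of radius $t$ in a graph has at most $ct$ vertices, then the graph has treewidth at most $49c^2+30c$.*

*Proof of Theorem III.6.* Call a nonempty intersection of at most $m$ balls of $P$ a *candidate*. There are polynomially many candidates, and they include all optimal clusters.

*Reduction to cells.* Join points at distance at most $\epsilon$, and call the resulting components *atoms*. By property 2, every atom lies in one optimal cluster, and every optimal cluster of diameter at most $\epsilon$ is an atom. Call the other optimal clusters *wide*, and guess their number $L$. If $L<4/\epsilon^2$, guess all of them and take the remaining atoms as the other clusters.

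Otherwise, choose one representative from each atom. Apply Lemma III.1 to the representatives with $r=\epsilon^2L-2$ and $b=2/\epsilon^2$. The wide clusters have total diameter at most $L\le br$. Put each atom in the cell of its representative, which gives cells of diameter at most $\epsilon^2L$. With probability at least $1/2$, some listed partition splits at most $32b^2$ optimal clusters. Guess this partition and those clusters, and remove the clusters. Each cell is now a union of optimal clusters.

*Treewidth.* Fix a cell $Z$. Let $\Gamma$ join its points at distance at most $1$. Each optimal cluster in $Z$ is a clique of $\Gamma$. Let $H$ be obtained by contracting these cliques.

If $j+1\ge2$ clusters in $Z$ have a union of diameter $D$, property 1 gives

$$\epsilon^2L\ge D>\epsilon^2\min\{j,L\},$$

so $j<D/\epsilon^2$. The clusters in a ball of radius $t$ in $H$ have a union of diameter at most $4t+1$, so there are at most $6t/\epsilon^2$ of them. By Lemma A.2, $H$ has treewidth at most an integer $w$ depending only on $\epsilon$.

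*Dynamic program.* The algorithm does not know $H$. It lists the polynomial-size family $\mathcal K$ of components obtained by deleting at most $w$ candidates from $\Gamma$, and processes the sets $S\in\mathcal K$ by increasing size. For each $S$, it tries every candidate $C\subseteq S$ for which all components of $\Gamma[S\setminus C]$ belong to $\mathcal K$. It combines $C$ with the stored solutions of those components by a knapsack computation, and stores the cheapest result for each number of clusters.

To see that the optimum is considered, take a chordal supergraph of $H$ with a perfect elimination order in which each vertex has at most $w$ later neighbors. Starting from the components of $H$, repeatedly delete the last vertex $v$ of the current connected set $S$ and pass to the remaining components.

Every outside neighbor of $S$ was deleted as the last vertex of a superset of $S$, so it comes after $v$. It is joined to $v$ by a path whose interior vertices precede $v$, so it is adjacent to $v$ in the chordal graph. Thus $S$ has at most $w$ outside neighbors, and the union of its clusters belongs to $\mathcal K$.

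The dynamic program can therefore follow these deletions. A final knapsack computation over all components and cells, together with the guessed clusters, gives exactly $k$ clusters of cost at most $\mathrm{cost}(\mathrm{OPT})$. By uniqueness, this clustering is $\mathrm{OPT}$. □
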